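# A direct hardness proof for K-partitioning with imprecise probabilistic edges

Claude

*Autonomous unpublished manuscript*

**Abstract** Davot, Destercke and Savourey showed that computing one non-dominated $k$-partition of an imprecise probabilistic graph is NP-hard, even when $k=2$ and all probabilities are precise. Their proof relies on the hardness of unweighted Max Cut. We prove the same theorem directly from Boolean satisfiability. Each NOR gate of a circuit becomes a group of five vertices, which is split into two and three exactly when the gate is evaluated correctly. The only probabilities used are $1/3$, $1/2$ and $2/3$.

## 1 Introduction

In many clustering tasks, the data give for each pair of elements a probability that the two belong together, and this probability may be known only up to an interval. It is then natural to look for the partitions that no other partition beats under every admissible choice of probabilities. Davot et al. (2022) introduced this problem and proved that finding one such partition is NP-hard, already for two classes and precise probabilities.

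They give probability $0.1$ to the edges of a graph and $0.5$ to its non-edges. The probability of a 2-partition is then proportional to $9^t$, where $t$ is the size of the corresponding cut. This step is short because, on these instances, the problem is unweighted Max Cut itself. The difficulty lies in the hardness of that problem. Karp (1972) treated the weighted version, and Garey et al. (1976) reached the unweighted one from 3-SAT through Max 2-SAT. A textbook route to Max Cut goes from circuits through not-all-equal satisfiability (Papadimitriou, 1994).

In this paper, we replace the whole chain by one construction and one count. This is the sense in which the proof is simpler: it assumes only the NP-completeness of satisfiability, and it needs no intermediate optimisation problem, no edge weights and no gadget for negated literals.

Encoding a gate by the optima of a quadratic function is a known idea (Rosenberg, 1975; Biamonte, 2008). The closest work is that of Whitfield et al. (2012), who derive the hardness of Ising ground states in a magnetic field from circuits of NAND gates. Our gadget has the same quadratic form as their Hamiltonian (12) with unit parameters, up to an affine change and the exchange of 0 and 1. Tying copies of a variable together is also standard. What we add is a way to realise this gadget as five unweighted vertices, one of which carries the output wire of the circuit. The magnetic field and the separate output constraint then disappear, and the analysis comes down to the inequality $s(5-s)\le 6$.

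## 2 Notations and problem definition

We use the model of Davot et al. (2022). An *imprecise probabilistic graph* $(G,\mathcal P)$ consists here of a complete graph $G$ and an interval $\mathcal P(uv)\subseteq[0,1]$ for each edge $uv$. A *realisation* $R$ selects a value $R(uv)\in\mathcal P(uv)$ for each edge. A *$k$-partition* $G'$ divides $V(G)$ into $k$ non-empty classes. It *separates* an edge whose ends lie in different classes, and its probability under $R$ is

$$R(G')=\prod_{uv\text{ not separated}}R(uv)\prod_{uv\text{ separated}}\bigl(1-R(uv)\bigr).$$

We say that $G_1$ *dominates* $G_2$ if $R(G_1)>R(G_2)$ for every realisation $R$, and we write $\mathcal M_{G,k}$ for the set of non-dominated $k$-partitions. We call $\mathcal P$ *precise* if each interval is a single number $p_{uv}$. In that case there is only one realisation $R$, and $\mathcal M_{G,k}$ is the set of $k$-partitions that maximise $R$.

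A *NOR circuit* has some input wires and a sequence of $m\ge1$ gates. A gate $(x,y,z)$ reads two earlier wires $x$ and $y$, possibly equal, and creates a new wire $z$. We assume that every input wire is read by some gate. The wire created by the last gate is the *output*, denoted $o$. An assignment $a$ of bits to the wires is *correct* at $(x,y,z)$ if $a(z)=\mathrm{NOR}(a(x),a(y))$, where $\mathrm{NOR}(0,0)=1$ and the other three values are $0$. A *solution* is an assignment that is correct at every gate and has $a(o)=1$.

NOR Circuit Satisfiability
**Input** A NOR circuit $C$.
**Question** Does $C$ have a solution?

The only external result we use is that deciding whether a Boolean formula is satisfiable is NP-complete (Cook, 1971). The problem above is therefore NP-hard, since each connective can be replaced by at most three gates:

$$\neg x=\mathrm{NOR}(x,x),\qquad x\vee y=\neg\,\mathrm{NOR}(x,y),\qquad x\wedge y=\mathrm{NOR}(\neg x,\neg y).$$

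## 3 Analysis

### 3.1 Computational Complexity

We first treat the case $k=2$, with the following polynomial-time construction.

**Construction 1** *Let $C$ be a NOR circuit with output $o$. For each gate $(x,y,z)$, create a* group *of five new vertices, labelled*

$$x,\quad y,\quad z,\quad z,\quad o.$$

*Let $G$ be the complete graph on all these vertices, and set*

- *$p_{uv}=2/3$ if $u$ and $v$ have the same label (*green edges*),*
- *$p_{uv}=1/3$ if they have different labels and lie in the same group (*red edges*),*
- *$p_{uv}=1/2$ otherwise (*blue edges*).*

Green edges reward giving each wire a single value. Red edges reward splitting each group as evenly as possible. Both aims can be met at once exactly when the circuit has a solution.

**Theorem 1** *Computing any element of $\mathcal M_{G,k}$ is NP-hard, even if $k=2$ and $\mathcal P$ is precise with values in $\{1/3,1/2,2/3\}$.*

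***Proof*** Let $(G,\mathcal P)$ be obtained by Construction 1 from a circuit $C$ with $m$ gates, and let $c>0$ be the product of all the $p_{uv}$. Separating an edge replaces its factor $p_{uv}$ by $1-p_{uv}$. This doubles a red factor, halves a green one and leaves a blue one unchanged. So a 2-partition $G'$ that separates $r$ red edges and $g$ green edges has

$$R(G')=c\cdot2^{\,r-g}.$$

Every red edge lies in a group. A group split into $s$ and $5-s$ vertices contains $s(5-s)\le6$ separated edges, with equality exactly when $s\in\{2,3\}$. If $g=0$, all these edges are red. Hence $R(G')\le c\cdot2^{6m}$, with equality if and only if

- (a) vertices with the same label lie in the same class, and
- (b) every group is split into two and three vertices.

We show that such a 2-partition exists if and only if $C$ has a solution. Under (a), set $a(w)=1$ if the vertices labelled $w$ lie in the class of those labelled $o$, and $a(w)=0$ otherwise. The group of a gate $(x,y,z)$ has

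$$a(x)+a(y)+2a(z)+1$$

vertices in that class. This number is 2 or 3 exactly when $a(z)=1$ and $a(x)+a(y)=0$, or $a(z)=0$ and $a(x)+a(y)\ge1$. That is, it is 2 or 3 exactly when $a$ is correct at the gate. Thus (a) and (b) give a solution.

Conversely, given a solution, divide the vertices according to the values of their labels. Then (a) holds, the same count gives (b), and (b) ensures that both classes are non-empty.

Now take any element of $\mathcal M_{G,2}$. Since it maximises $R$, it satisfies (a) and (b) if and only if $C$ has a solution. These two conditions can be checked in polynomial time, so one such element is enough to decide NOR Circuit Satisfiability. □

### 3.2 More than two classes

Theorem 1 contains the full statement of Theorem 1 of Davot et al. (2022). It extends to more classes if we allow edges of probability zero.

**Corollary 1** *For every fixed $k\ge2$, computing any element of $\mathcal M_{G,k}$ is NP-hard, even if $\mathcal P$ is precise with values in $\{0,1/3,1/2,2/3\}$.*

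***Proof*** Add $k-2$ vertices to the graph of Construction 1, and give probability $0$ to every edge incident to them. A $k$-partition has positive probability exactly when each new vertex forms a class by itself. Deleting these classes gives a probability-preserving bijection from such $k$-partitions to the 2-partitions of the original graph. A most probable $k$-partition therefore yields a most probable 2-partition, and Theorem 1 applies. □

## 4 Conclusion

We derived the NP-hardness of finding a non-dominated 2-partition directly from satisfiability, using five vertices per gate and three precise probability values. The construction also gives the most probable 2-partitions a concrete meaning: whenever the circuit has a solution, they correspond one-to-one to its solutions.
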